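# A Short Proof of the Data-Driven Efficiency Guarantee for Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The welfare of an auction depends on values that the analyst never sees. Hoy, Nekipelov and Syrgkanis [2015] showed that it can nevertheless be certified from bids: an equilibrium whose thresholds are covered by $\mu$ times its revenue attains a $\frac{1-e^{-\mu}}{\mu}$ fraction of the optimal welfare. Existing arguments reach this constant either by solving for a worst-case utility or by designing a randomized bid for each value.

We give a proof that needs neither step. It divides the best-response inequality by the allocation and integrates once, over an interval that does not depend on the bidder's value or utility. The proof applies to every single-parameter auction and every $\mu>0$, and it carries over to learning agents and to thresholds estimated from samples.

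## 1 Introduction

A price of anarchy bound compares equilibrium welfare with optimal welfare in the least favorable instance of a game. The operator of a particular market knows more than such a bound assumes. From the auction logs she can compute her revenue, and also what each bidder would have had to pay for any given number of clicks.

The main theorem of Hoy et al. [2015, Theorem 5] turns these observations into a welfare guarantee. The prices that a bidder faces are summarized by a *threshold*. If the total threshold of every feasible allocation is at most $\mu$ times the revenue, then optimal welfare exceeds equilibrium welfare by a factor of at most $\frac{\mu}{1-e^{-\mu}}$. In this paper we derive that theorem from the definitions in a few lines.

### 1.1 Methods

Suppose a bidder has value $v$ and equilibrium utility $u$, and could obtain at least $z$ clicks at a price of $\tau(z)$ per click. Since she does not gain by doing so,

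$$v\le \frac uz+\tau(z).$$

We integrate this from $\delta y$ to $y$, where $y$ is any target allocation. The integral of $1/z$ is $\ln(1/\delta)$ whatever $y$ is, so all utilities receive the same coefficient and can be added. The result is

$$(1-\delta)\,\mathrm{OPT}\le \ln(1/\delta)\,\mathrm{UTIL}+\mu\,\mathrm{REV}.$$

Welfare is utility plus revenue, so we make the two coefficients equal by taking $\delta=e^{-\mu}$. This is where the constant comes from.

### 1.2 Contributions

- **A direct proof.** We prove the welfare theorem with its exact constant (Section 3.1). We use no outside result, and we assume no continuity, monotonicity or invertibility of the auction's rules.
- **A weaker hypothesis.** The proof never uses the prices of the first $e^{-\mu}$ fraction of an allocation, so revenue need not cover them (Section 3.2).
- **Regret and sampling error.** The same lemma gives the guarantee for learning agents (Section 4) and a guarantee from estimated curves (Section 5).

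### 1.3 Related Work

The division of the analysis into *value covering* and *revenue covering* is due to Hartline et al. [2014], who refined the smoothness framework of Syrgkanis and Tardos [2013]. Hoy et al. [2015, 2017] made revenue covering a property of the observed bids. We keep their definitions and their summation over bidders. What we simplify is value covering, the step that produces the constant. We know of two earlier ways to prove it.

**Minimizing over utilities.** Hartline et al. [2014] and Hoy et al. [2015, Appendix A] bound $\tau(z)$ below by $\max(0,v-u/z)$; our starting inequality is theirs. They locate the point where this bound becomes positive and integrate from there, which gives an expression containing $u\ln(u/v)$. They then minimize over $u$, by convexity and a first-order condition. Hoy et al. [2018, Section 4] proceed similarly. With our limits of integration the bound is already linear in $u$. The nonlinear expression and its minimization disappear, along with the boundary cases $u=0$, $v=0$ and $u>vy$.

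**Randomizing over bids.** Syrgkanis and Tardos [2013] analyze a random deviation. For general $\mu$, it draws a price $p$ with density $\frac{1}{\mu(v-p)}$ on $[0,(1-e^{-\mu})v]$; see Hoy et al. [2017, Lemma 1]. This argument is short for first-price auctions and is the one given by Hartline et al. [2026], but the density must be supplied in advance. For a general auction one must also express allocation as a function of price-per-click, cap it at the target $y$, and convert the integral over prices into the integral over allocations that defines the threshold. Our proof works in the allocation variable throughout and has none of these steps. The two arguments agree on the worst-case curve $p=v-u/z$, along which $dp/(v-p)=dz/z$.

The review of Hartline [2026, Section 3.2] describes the sharp constant as the value of a zero-sum game, and offers a simpler argument for the weaker constant $1/2$ at $\mu=1$. Cutting off a $1/z$ bound at a free level is a standard device in analysis, used to integrate weak-type estimates. Our contribution is to observe that a cutoff proportional to the target allocation gives the sharp constant directly.

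## 2 Preliminaries

There are $n$ bidders with independent private values $v_i\ge0$, and a set $\mathbf X\subseteq[0,1]^n$ of feasible allocations. A bidder's utility is her value times her allocation, less her payment. In a position auction, $\mathbf X$ consists of the vectors of expected clicks achievable by assigning slots as a function of the quality scores. We use the language of clicks, but no structure of $\mathbf X$ is needed.

Fix an auction $A$ and a strategy profile $\sigma$. Let $x_i(b)$ and $P_i(b)$ be bidder $i$'s allocation and payment when she bids $b$, in expectation over the other bids and the randomness of the auction, including quality scores. Let $u_i(v_i)$ be her expected utility under $\sigma$ when her value is $v_i$. The profile is a *Bayes-Nash equilibrium* if

$$u_i(v_i)\ge v_i\,x_i(b)-P_i(b)\qquad\text{for all } i,\ v_i \text{ and } b. \tag{1}$$

As usual, payments are nonnegative and participation is voluntary, so that $P_i(b)\ge0$ and $u_i(v_i)\ge0$. The proof of Hoy et al. [2015] uses both conventions implicitly, and the theorem is false without either (Appendix A).

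Write $\mathrm{REV}$ for the expected total payment and $\mathrm{UTIL}=\mathbf E_{\mathbf v}[\sum_i u_i(v_i)]$. The equilibrium welfare and the optimal welfare are

$$\mathrm{WELFARE}=\mathrm{UTIL}+\mathrm{REV},\qquad \mathrm{OPT}=\mathbf E_{\mathbf v}\Big[\sup_{\mathbf y\in\mathbf X}\sum_i v_iy_i\Big].$$

## 3 Efficiency from Observed Thresholds

### 3.1 The Welfare Guarantee

For $z>0$, let $\tau_i(z)$ be the lowest price-per-click at which bidder $i$ can obtain an allocation of at least $z$. Its integral is her *threshold*:

$$\tau_i(z)=\inf_{b\,:\,x_i(b)\ge z}\frac{P_i(b)}{x_i(b)},\qquad T_i(y)=\int_0^y\tau_i(z)\,dz. \tag{2}$$

Here $\inf\emptyset=\infty$. The function $\tau_i$ is nonnegative and nondecreasing, so the integral is defined.

**Definition 1** (Revenue Covering). *For $\mu>0$, the profile $\sigma$ is $\mu$-revenue covered if $\sum_iT_i(y_i)\le\mu\,\mathrm{REV}$ for every $\mathbf y\in\mathbf X$.*

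The following lemma holds for any nonnegative functions $x_i$ and $P_i$, with $T_i$ defined from them by (2).

**Lemma 2** (Value Covering). *Suppose that $u\ge0$ and that $u\ge v\,x_i(b)-P_i(b)$ for every bid $b$. Then for all $y\ge0$ and $\mu>0$,*

$$(1-e^{-\mu})\,v\,y\le\mu\,u+T_i(y).$$

*Proof.* The case $y=0$ is trivial. For $z>0$ and any bid with $x_i(b)\ge z$, dividing the hypothesis by $x_i(b)$ gives $v\le u/z+P_i(b)/x_i(b)$. Taking the infimum over such bids gives $v\le u/z+\tau_i(z)$. Now integrate from $e^{-\mu}y$ to $y$:

$$(1-e^{-\mu})\,v\,y\;\le\;\mu\,u+\int_{e^{-\mu}y}^{y}\tau_i(z)\,dz\;\le\;\mu\,u+T_i(y). \tag{3}$$

□

**Theorem 3** (Hoy et al. [2015], Theorem 5). *In every $\mu$-revenue covered Bayes-Nash equilibrium,*

$$\mathrm{WELFARE}\ge\frac{1-e^{-\mu}}{\mu}\,\mathrm{OPT}.$$

*Proof.* Fix values $\mathbf v$ and a feasible $\mathbf y$. By (1), Lemma 2 applies to each bidder with $u=u_i(v_i)$. Summing over bidders and using revenue covering,

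$$(1-e^{-\mu})\sum_iv_iy_i\le\mu\Big(\sum_iu_i(v_i)+\mathrm{REV}\Big).$$

Take the supremum over $\mathbf y$ and then the expectation over $\mathbf v$. □

This completes the proof of the main theorem. The rest of the paper records consequences.

### 3.2 Consequences for Observed Data

Let $\mathcal D$ be the distribution of bids and auction parameters. The *empirical price of anarchy* is the supremum of $\mathrm{OPT}/\mathrm{WELFARE}$ over the value distributions and equilibria that generate $\mathcal D$. All of them share the same curves $x_i$ and $P_i$ and the same revenue. Theorem 3 therefore gives Corollary 1 of Hoy et al. [2015].

**Corollary 4.** *Let $\overline{\mathbf T}\ge\sup_{\mathbf y\in\mathbf X}\sum_iT_i(y_i)$, and suppose that $\mu=\overline{\mathbf T}/\mathrm{REV}$ is positive and finite. Then the empirical price of anarchy is at most $\frac{\mu}{1-e^{-\mu}}$.*

Since $\tau_i$ is nondecreasing, $T_i(y)\le y\,T_i(1)$ for $y\le1$. We may thus take $\overline{\mathbf T}=\sup_{\mathbf y\in\mathbf X}\sum_iy_iT_i(1)$, which gives the form of the main theorem stated in Hoy et al. [2017, Theorem 2].

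**Covering less of the threshold.** Using only the first inequality of (3) in the proof of Theorem 3 gives a slightly stronger statement, whose hypothesis can still be checked from $\mathcal D$.

**Corollary 5.** *The conclusion of Theorem 3 holds in any Bayes-Nash equilibrium satisfying*

$$\sum_i\int_{e^{-\mu}y_i}^{y_i}\tau_i(z)\,dz\le\mu\,\mathrm{REV}\qquad\text{for all }\mathbf y\in\mathbf X. \tag{4}$$

For example, suppose that each $\tau_i$ is constant and the equilibrium is $1$-revenue covered. Theorem 3 certifies a $1-1/e$ fraction of the optimum. But (4) holds for every $\mu>0$, because $1-e^{-\mu}\le\mu$, and letting $\mu\to0$ certifies full efficiency.

## 4 Efficiency with Learning Agents

Now fix the values $\mathbf v$ and consider an arbitrary sequence of $N$ auctions. Let $x_i(b)$ and $P_i(b)$ be the average allocation and payment that bidder $i$ would have had by bidding $b$ in every round, and define thresholds by (2). Let $\bar u_i$ be her realized average utility. She has *regret at most $\epsilon_i$* if $\bar u_i+\epsilon_i\ge v_ix_i(b)-P_i(b)$ for every fixed $b$, including withdrawal, which yields zero.

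In this section $\mathrm{REV}$, $\mathrm{WELFARE}$ and $\mathrm{OPT}$ denote averages over the rounds. The set $\mathbf X$ consists of the averages $\frac1N\sum_t\mathbf y^t$, where $\mathbf y^t$ is feasible for the quality scores of round $t$. Thus $\mathrm{OPT}=\sup_{\mathbf y\in\mathbf X}\sum_iv_iy_i$, and Definition 1 applies as written.

**Theorem 6.** *If the sequence is $\mu$-revenue covered and each bidder $i$ has regret at most $\epsilon_i$, then*

$$\mathrm{WELFARE}\ge\frac{1-e^{-\mu}}{\mu}\,\mathrm{OPT}-\sum_i\epsilon_i.$$

*Proof.* Lemma 2 applies with $u=\bar u_i+\epsilon_i\ge0$. Summing over bidders and using revenue covering gives $(1-e^{-\mu})\sum_iv_iy_i\le\mu\,(\mathrm{WELFARE}+\sum_i\epsilon_i)$ for every $\mathbf y\in\mathbf X$. □

The case of zero regret is Theorem 14 of Hoy et al. [2015].

## 5 Efficiency from Estimated Thresholds

Return to a Bayes-Nash equilibrium, and suppose that the analyst has only nonnegative estimates $\hat x_i$, $\hat P_i$ and $\widehat{\mathrm{REV}}$. Let $\hat T_i$ be the thresholds computed from the estimated curves by (2). Errors in these curves can be treated in the same way as regret.

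**Theorem 7.** *Suppose that values are at most $H$ and that, for all $i$ and $b$,*

$$|\hat x_i(b)-x_i(b)|\le\eta_x,\qquad|\hat P_i(b)-P_i(b)|\le\eta_P,\qquad|\widehat{\mathrm{REV}}-\mathrm{REV}|\le\eta_R.$$

*If $\hat\mu>0$ satisfies $\sum_i\hat T_i(y_i)\le\hat\mu\,\widehat{\mathrm{REV}}$ for every $\mathbf y\in\mathbf X$, then*

$$\mathrm{WELFARE}\ge\frac{1-e^{-\hat\mu}}{\hat\mu}\,\mathrm{OPT}-n(H\eta_x+\eta_P)-\eta_R.$$

*Proof.* Put $\epsilon=H\eta_x+\eta_P$. By (1), $u_i(v_i)+\epsilon\ge v_i\hat x_i(b)-\hat P_i(b)$ for every $b$. Applying Lemma 2 to the estimated curves and summing gives, for every $\mathbf y\in\mathbf X$,

$$(1-e^{-\hat\mu})\sum_iv_iy_i\le\hat\mu\Big(\sum_iu_i(v_i)+n\epsilon+\mathrm{REV}+\eta_R\Big).$$

Holding the estimates fixed, take the supremum over $\mathbf y$ and the expectation over $\mathbf v$. □

Hoy et al. [2015, Section 5] also study the rates at which the estimated curves and thresholds converge. That is a separate question, which we do not revisit. Theorem 7 shows that a welfare certificate needs only accuracy of the curves and the revenue, and does not need the thresholds themselves to converge.

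## A Sharpness of the Welfare Guarantee

Each example has one bidder with value $1$ and $\mathbf X=[0,1]$, so $\mathrm{OPT}=1$. We identify a bid with its pair $(x,P)$ of allocation and payment.

**The constant cannot be improved.** We use the equal-utility curve that underlies the earlier proofs. Let $\delta=e^{-\mu}$, and offer withdrawal together with the bids $(b,\,b-\delta)$ for $b\in[\delta,1]$. Each of these bids gives utility $\delta$ and is a best response. Here $\tau(z)=\max(0,1-\delta/z)$, so $T(1)=1-\delta-\mu\delta$.

Let the bidder choose $b=(1-\delta)/\mu$. This is the mean of $e^{-s}$ over $[0,\mu]$, so it lies in $[\delta,1]$. Then $\mu\,\mathrm{REV}=T(1)$, and the welfare is exactly $\frac{1-e^{-\mu}}{\mu}$.

**Voluntary participation is needed.** Offer only $(0,1)$ and $(1,3)$. The first is the best response, with utility $-1$. The revenue is $1$ and $T(y)=3y$, so the equilibrium is $3$-revenue covered. Its welfare is $0$.

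**Nonnegative payments are needed.** Offer withdrawal and the bids $(\frac14,-\frac14)$, $(\frac12,0)$ and $(1,\frac12)$. All three bids give utility $\frac12$. The function $\tau$ equals $-1$ on $(0,\frac14]$, $0$ on $(\frac14,\frac12]$ and $\frac12$ on $(\frac12,1]$, so $T\le0$ on $[0,1]$. Choosing the middle bid is therefore a $1$-revenue covered equilibrium. Its welfare is $\frac12<1-\frac1e$.
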